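# What a Linear Filter Protects: Curvature Determines the Rate of Robust Fair Multisource Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives data from several untrusted sources can defend itself by discarding the sources that disagree with the majority. The guarantee for the FLEA filter of Iofinova, Konstantinov and Lampert requires that disagreement is measured with the hypothesis class of the final learner. Its authors also report a cheaper practice that has no guarantee: filter with linear classifiers, then train a nonlinear one. We determine what this practice achieves for continuous features. Let $r$ be the largest number of nonzero principal curvatures of a classifier's decision boundary. With $n$ samples per source, the filtered data estimates the classifier's risk and demographic parity violation with worst-case error $n^{-1/(r+2)+o(1)}$, in any fixed dimension. The upper bound is uniform over any family of bounded-size models built from arithmetic, exponentials and comparisons, and it allows singular boundaries. The lower bound holds for each curved classifier individually. We also prove the sharp rate $n^{-1/(d+1)}$ for the class of all convex sets in $\mathbb R^d$. Finally, we show that FLEA's fairness score is needed even for accuracy: without it, the estimated risk of any curved classifier can stay wrong by a constant.

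## 1 Introduction

Training sets are often assembled from many sources, and a few manipulated sources can make the resulting classifier inaccurate or unfair. Iofinova et al. (2022) address this with FLEA, a filter that precedes an arbitrary learner. For each pair of sources, FLEA searches a hypothesis class for the classifiers whose accuracy and fairness differ most between the two. It keeps the sources that are close to a majority. If fewer than half of the sources are corrupted, the retained data represents every classifier *of the searched class* up to an error of $\widetilde O(n^{-1/2})$.

Searching a rich class for every pair of sources is expensive. In an appendix, Iofinova et al. therefore filter with linear classifiers and then train boosted trees. They find that this works well, and they note that their theorem does not apply. This raises the question that we study here: *which nonlinear classifiers does a linear filter protect, and how well?*

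The answer depends on one integer, the *curvature rank* $r$ of the decision boundary. The worst-case error is $n^{-1/(r+2)+o(1)}$. Trees and ReLU networks have $r=0$ and keep the exponent $1/2$. One curved direction lowers the exponent to $1/3$, and a ball in $\mathbb R^d$ has exponent $1/(d+1)$. Edges, cusps and other singularities of the boundary never change the exponent.

Behind these rates is a quantitative Cramér–Wold theorem. Suppose that an arbitrary distribution agrees with a bounded density on the cube up to $\varepsilon$ on all halfspaces. Then the two agree up to $\varepsilon^{2/(r+2)-o(1)}$ on a decision region of rank $r$, and the exponent is optimal for that region.

## 2 Preliminaries and related work

### 2.1 Fair classification

An example consists of features $x\in\mathbb R^d$ with $d\ge2$, a label $y\in\{0,1\}$ and a protected attribute $a\in\{0,1\}$. We identify a dataset with its empirical distribution. Under a distribution $\mu$, the risk and the demographic parity violation of a classifier $f$ are
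$$\mathcal R_\mu(f)=\mu(f\ne y),\qquad \Gamma_\mu(f)=\mu(f=1\mid a=0)-\mu(f=1\mid a=1).$$
We measure how well $\mu'$ represents $\mu$ by
$$\operatorname{err}_f(\mu,\mu')=|\mathcal R_\mu(f)-\mathcal R_{\mu'}(f)|+|\Gamma_\mu(f)-\Gamma_{\mu'}(f)|.$$

### 2.2 Robust multisource learning

**The linear filter.** Let $\mathcal L$ be the class of linear classifiers $\mathbb 1\{w\cdot x+w_0a+b\ge0\}$, which have the protected attribute among their inputs. FLEA compares two datasets by the score $D=\operatorname{disc}+\operatorname{disp}+\operatorname{disb}$. Its three terms are the *discrepancy*, the *disparity* and the *disbalance*:
$$\operatorname{disc}(S,S')=\sup_{h\in\mathcal L}|\mathcal R_S(h)-\mathcal R_{S'}(h)|,\qquad \operatorname{disp}(S,S')=\sup_{h\in\mathcal L}|\Gamma_S(h)-\Gamma_{S'}(h)|,$$
$$\operatorname{disb}(S,S')=|S(a=1)-S'(a=1)|.$$
We set $D=\infty$ if one of the datasets lacks a protected group.

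Given sources $S_1,\dots,S_N$ and a quantile index $m$, let $q_i$ be the $m$-th smallest of $D(S_i,S_1),\dots,D(S_i,S_N)$. Source $i$ is accepted if $q_i$ is at most the $m$-th smallest of $q_1,\dots,q_N$. From now on, $S$ denotes the union of the accepted sources.

**Earlier guarantees.** Learning from untrusted batches goes back to Qiao and Valiant (2018). Konstantinov et al. (2020) and Jain and Orlitsky (2020) treat general VC classes. Like FLEA, their filters examine the class for which the guarantee is stated. Minchev et al. (2025) study filters that must serve several downstream learners at once.

### 2.3 From halfspaces to other sets

Halfspace probabilities determine a distribution (Cramér and Wold, 1936), but not stably. Zaitsev (1994) constructed planar distributions that are arbitrarily close on all halfplanes and differ by $1/2$ on a quadrant. Some regularity of the target distribution is therefore needed.

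The closest quantitative results that we know concern transport distances. For distributions on a fixed ball, Bobkov and Götze (2024) bound $W_1$ by the largest $W_1$ distance between projections, raised to the power $2/(d+2)$. Niles-Weed and Shkrob (2026) show that this exponent is optimal; see also Zighem (2026). Approximating a classifier by Lipschitz functions turns this into the bound $\varepsilon^{1/(d+2)}$, regardless of its shape. Our exponent is more than twice as large even for fully curved boundaries, and for fixed $r$ it does not depend on $d$.

We use several established ideas. The representation of smooth functions as mixtures of halfspaces comes from neural network theory (Ito, 1991; Barron, 1992; Ongie et al., 2020). The parametrization theorem is due to Yomdin (1987) and Gromov (1987), in the form proved by Pila and Wilkie (2006). Iterating a uniform estimate after rescaling follows Yomdin (1987) and Bombieri and Pila (1989). Our lower bound uses the Fourier decay theorem of Littman (1963), and the convex case uses the cap coverings of Bárány and Larman (1988).

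## 3 Nonlinear learning after a linear filter

We consider classifiers $f:\mathbb R^d\to\{0,1\}$. For a classifier that also uses $a$, our upper bounds apply to $f(\cdot,0)$ and $f(\cdot,1)$ separately.

A family $\mathcal F=\{f_w:w\in\mathbb R^k\}$ is *tame* if $\{(x,w):f_w(x)=1\}$ is definable by a first-order formula over $(\mathbb R,+,\times,<,\exp)$. Examples are:

- tree ensembles of bounded size;
- polynomial and Gaussian kernel machines with a bounded number of support vectors;
- networks of fixed architecture with ReLU, sigmoid or softmax units.

Let $Q=(0,1)^d$. We only consider members that are *nondegenerate*, meaning that every point of $Q$ is a limit of interior points of its own class. This excludes decision regions with isolated lower-dimensional pieces.

**Definition 1 (Curvature rank).** The *decision boundary* $Z_f$ is the set of points of $Q$ at which $f$ is not locally constant. A point of $Z_f$ is *regular* if $Z_f$ is a $C^3$ hypersurface near it. The *curvature rank* $r(f)$ is the largest number of nonzero principal curvatures at a regular point. We set $r(f)=0$ if $Z_f$ is empty.

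The number of nonzero principal curvatures is the rank of the Hessian when the boundary is written locally as a graph. It is invariant under invertible affine maps.

| classifier | curvature rank | exponent $1/(r+2)$ |
|---|---|---|
| trees, boosted trees, ReLU networks | $0$ | $1/2$ |
| linear score plus a nonlinear function of $j$ features | at most $j$ | at least $1/(j+2)$ |
| maximum over a compact $j$-dimensional family of nonconstant linear scores | at most $j$ | at least $1/(j+2)$ |
| region bounded by a compact smooth hypersurface in $Q$ | $d-1$ | $1/(d+1)$ |

### 3.1 Assumptions and formal adversarial model

For a distribution $\mu$, let $\mu^{ya}$ be the sub-probability measure of $x$ on the event that the label is $y$ and the attribute is $a$. We assume that each of the four parts $p^{ya}$ of the target distribution $p$ has a density that vanishes outside $Q$ and lies in $[1/B,B]$ on $Q$. Our upper bounds use the lower density bound only to ensure that neither group is rare.

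The adversarial model is that of Iofinova et al. There are $N$ sources with $n$ examples each. A fixed, unknown set of $K>N/2$ sources is clean. Each clean $S_i$ is drawn i.i.d. from a distribution $p_i$ within total variation distance $\eta$ of $p$, both overall and conditionally on each group. The other sources are arbitrary and may depend on the clean ones. In particular, they need not come from a density or lie in $Q$. The filter uses any $m$ with $N/2<m\le K$.

Throughout,
$$\varepsilon=\eta+n^{-1/2}.$$
Positive constants $c,C$ and the meaning of "sufficiently small" may depend on $d,B,N,\delta$ and $\mathcal F$. In lower bounds they may also depend on $f$.

### 3.2 Theoretical guarantees

We begin with identically distributed clean sources. The result is the case $\eta=0$ of Theorem 2.

**Theorem 1 (Homogeneous setting).** *Let $\mathcal F$ be tame, $\eta=0$, $\delta\in(0,1)$ and $n$ sufficiently large. With probability at least $1-\delta$, against any adversary and simultaneously for all nondegenerate $f\in\mathcal F$,*
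$$\operatorname{err}_f(p,S)\le n^{-1/(r(f)+2)}\,e^{C\sqrt{\log n}}.$$
*If $N=2K-1\ge3$, then for each such $f$ with $r(f)\ge1$ some adversary achieves $\operatorname{err}_f(p,S)\ge c\,n^{-1/(r(f)+2)}$ with probability at least $0.9$.*

**Discussion.** Tame families have finite VC dimension (Macintyre and Sontag, 1993), so filtering with $\mathcal F$ itself would give error $\widetilde O(n^{-1/2})$. For $r=0$ the linear filter attains the same exponent, which is that of sampling noise. For $r\ge1$ it remains consistent but is polynomially slower. Error $\alpha$ then requires $\alpha^{-(r+2)+o(1)}$ examples per source, so each curved direction costs a factor of $1/\alpha$.

**Theorem 2 (Heterogeneous setting).** *Let $\mathcal F$ be tame, $\delta\in(0,1)$ and $\varepsilon$ sufficiently small.*

*(a) With probability at least $1-\delta$, against any adversary and simultaneously for all nondegenerate $f\in\mathcal F$,*
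$$\operatorname{err}_f(p,S)\le\varepsilon^{2/(r(f)+2)}\,e^{C\sqrt{\log(1/\varepsilon)}}.$$

*(b) Let $N=2K-1\ge3$, and let $f\in\mathcal F$ be nondegenerate with $r=r(f)\ge1$. For every target $p$ there are clean distributions $p_i$ and an adversary such that, with probability at least $0.9$,*
$$\mathcal R_S(f)-\mathcal R_p(f)\ge c\,\varepsilon^{2/(r+2)}\qquad\text{and}\qquad\Gamma_S(f)-\Gamma_p(f)\ge c\,\varepsilon^{2/(r+2)}.$$
*The same holds with both differences negated.*

*(c) For $d=4$ and the indicator of a product of two discs, which has rank one, the bounds in (b) improve to $c\,\varepsilon^{2/3}\log(1/\varepsilon)$.*

**Discussion.** With a matched filter, heterogeneity contributes $O(\eta)$ to the error. With a linear filter, the adversary can amplify it to $\eta^{2/(r+2)}$, and more data does not help. The attack only copies one clean source and changes some labels and protected attributes near the decision boundary. Part (c) shows that the subpolynomial factor in (a) cannot be replaced by a constant.

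For convex regions we obtain a bound that needs neither tameness nor an extra factor.

**Theorem 3 (Convex classifiers).** *For sufficiently small $\varepsilon$, with probability at least $1-\delta$ and against any adversary, $\operatorname{err}_f(p,S)\le C\varepsilon^{2/(d+1)}$ holds simultaneously for the indicators $f$ of all convex Borel sets.*

By Theorem 2(b), a ball attains this bound up to a constant.

**Proof sketch.** The proof of Theorem 2(a) has three steps. First, the filter makes each $S^{ya}$ close to $p^{ya}$ on halfspaces. The two are then close on smooth bumps adapted to any ellipsoid, however thin. Second, inside any ellipsoid, a boundary of rank $r$ is covered by $O(v^{-r/(r+2)})$ convex sets of relative volume $O(v)$. We obtain these by parametrizing the boundary's tangent hyperplanes, which also takes care of singular points. Third, we apply the cover recursively and split $f$ into about $\varepsilon^{-r/(r+2)}$ pieces, each contributing an error of about $\varepsilon$. The covering sets may overlap heavily, but the resulting losses in smoothness only add up across levels. For the lower bound, we use a perturbation that oscillates across the boundary, which curvature hides from every halfspace. Complete proofs are in the appendix.

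### 3.3 The role of the disparity

The discrepancy only sees the *difference* between the measures of positive and negative examples. It therefore lets an adversary crowd both kinds of examples into a thin layer. The disparity prevents this, because it controls the distribution of $x$ within each group. This effect is indispensable.

**Theorem 4.** *Modify the filter in one of two ways: remove $\operatorname{disp}$ from the score, or remove $a$ from the inputs of the linear classifiers. Let $p$ be uniform on $Q\times\{0,1\}^2$, $\eta=0$ and $N=2K-1\ge3$. For each tame nondegenerate $f$ with $r(f)\ge1$ and all sufficiently large $n$, some adversary achieves $|\mathcal R_S(f)-\mathcal R_p(f)|\ge c$ with probability at least $0.9$.*

The filter should therefore use the protected attribute even when the final classifier may not.

## 4 Conclusion

We determined the exponent of the rate at which a linear filter protects each tame classifier. It depends only on the number of directions in which the decision boundary bends. For curved boundaries, the protection of accuracy relies on the score that FLEA introduced for fairness.

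Our analysis has limits. The density assumption excludes categorical features, and the constants are not explicit in $d$ or in the size of the model. Like the original analysis of FLEA, ours assumes that the suprema in the scores are computed exactly. We also leave open whether the factor $e^{C\sqrt{\log(1/\varepsilon)}}$ can be reduced to a power of the logarithm for every curved boundary.

# Appendix

**Table of Contents**

- A: Notation and tools
- B: Proof of Theorem 2(a)
- C: Proofs of Theorems 2(b), 2(c) and 4
- D: Proof of Theorem 3

## A Notation and tools

For a finite signed measure or integrable function $\nu$ on $\mathbb R^d$, let $\|\nu\|_{\rm hs}=\sup_H|\nu(H)|$. The supremum is over open and closed halfspaces and $\mathbb R^d$ itself. Set
$$\rho(\mu,\mu')=\max_{y,a}\|\mu^{ya}-\mu'^{ya}\|_{\rm hs}.$$
We call $\nu$ *$\varepsilon$-admissible* if $\|\nu\|_{\rm hs}\le\varepsilon$ and $\nu\ge-B\operatorname{vol}|_Q$.

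For a classifier $h$, let $\Delta_h(\mu,\mu')$ be the largest of the eight numbers $|(\mu^{ya}-\mu'^{ya})(\mathbb R^d)|$ and $|\int h\,d(\mu^{ya}-\mu'^{ya})|$. Let $\tau_\mu$ be the smaller of the two group probabilities under $\mu$. Then
$$\operatorname{err}_h(\mu,\mu')\le(6+8/\tau_\mu)\,\Delta_h(\mu,\mu').\tag{1}$$
For the risk, this follows from $\mathcal R_\mu(h)=\mu(y=1)+\sum_a\int h\,d(\mu^{0a}-\mu^{1a})$. For $\Gamma$, it follows from $|u/t-u'/t'|\le(|u-u'|+|t-t'|)/t$, which holds when $0\le u'\le t'$.

Besides John's ellipsoid theorem, we use four known results.

**(T1) VC bound** (Vershynin, 2018, Section 8.3). For a class of VC dimension $V$ and any $T$ points, the expected supremum of the absolute Rademacher sum is $O(\sqrt{VT})$. With probability at least $1-\delta$, the uniform deviation of $n$ i.i.d. samples is $O(\sqrt{(V+\log(1/\delta))/n})$.

**(T2) Tameness** (Wilkie, 1996; van den Dries and Miller, 1994). The structure $(\mathbb R,+,\times,<,\exp)$ is o-minimal. Each definable set is a finite disjoint union of analytic submanifolds, called cells. The frontier $\overline X\setminus X$ of a nonempty definable set $X$ has smaller dimension than $X$.

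**(T3) Parametrization** (Pila and Wilkie, 2006, Section 5). For a definable family of subsets of a fixed bounded box, there is a constant $C$ with the following property. Every $k$-dimensional member is the union of the images of at most $C$ maps on $(0,1)^k$ that are $C^2$ and have derivatives of orders one and two bounded by $C$.

**(T4) Fourier decay** (Littman, 1963). Let $g$ be smooth, with Hessian of rank at least $r$ on the support of $\chi\in C_c^\infty(\mathbb R^{d-1})$. Then for $\xi=(\xi',\xi_d)$,
$$\Big|\int\chi(u)\,e^{-i(\xi'\cdot u+\xi_dg(u))}\,du\Big|\le C|\xi|^{-r/2}.$$

We need one consequence of (T2): *for tame nondegenerate $f$, the points near which $Z_f$ is an analytic hypersurface are dense in $Z_f$.* Indeed, $\dim Z_f\le d-1$. Any small ball around a point of $Z_f$ contains interior points of both classes, so $Z_f$ disconnects it. Finitely many submanifolds of dimension at most $d-2$ cannot do so. The ball therefore meets a cell of $Z_f$ of dimension $d-1$, and almost every point of this cell avoids the closures of the other cells. By nondegeneracy, $f$ takes different values on the two sides of such a point.

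## B Proof of Theorem 2(a)

### B.1 What the filter certifies

**Lemma 1.** *If the datasets $T,T'$ contain both groups, then*
$$\rho(T,T')\le D(T,T')\le(8+8/\tau_T)\,\rho(T,T').$$

*Proof.* For $h\in\mathcal L$ we have $\Delta_h\le\rho$. The risk and fairness parts of (1) give $\operatorname{disc}\le6\rho$ and $\operatorname{disp}\le8\rho/\tau_T$. Also $\operatorname{disb}\le2\rho$.

Conversely, fix a halfspace $H$ and a group $z$, and let $u_y=(T^{yz}-T'^{yz})(H)$. On the finite set $T\cup T'$, the classifier $h=\mathbb 1\{x\in H,\ a=z\}$ agrees with a member of $\mathcal L$ that puts a large weight on $a$. Since $\mathcal R_T(h)-\mathcal R_T(0)=T^{0z}(H)-T^{1z}(H)$, we get $|u_0-u_1|\le2\operatorname{disc}$. Since $\Gamma_T(h)=\pm T(x\in H\mid a=z)$, we get $|u_0+u_1|\le\operatorname{disp}+\operatorname{disb}$. Hence $|u_0|,|u_1|\le D$. ∎

**Lemma 2.** *With probability at least $1-\delta$, against any adversary, all four measures $S^{ya}-p^{ya}$ are $C\varepsilon$-admissible.*

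*Proof.* By (T1) and a union bound, with probability at least $1-\delta$ every clean source has $\rho(S_i,p)\le C\varepsilon$. Since $\tau_p\ge2/B$ and $\varepsilon$ is small, each of them has $\tau_{S_i}\ge1/B$. By Lemma 1, all scores between clean sources are at most $C\varepsilon$.

As $m\le K$, we have $q_i\le C\varepsilon$ for every clean $i$, and therefore for every accepted $i$. As $m+K>N$, each accepted $i$ has a clean $j$ with $D(S_i,S_j)\le q_i$. Lemma 1 gives $\rho(S_i,p)\le C\varepsilon$, and averaging gives $\rho(S,p)\le C\varepsilon$. Finally, $S^{ya}\ge0$ and $p^{ya}\le B\operatorname{vol}|_Q$. ∎

### B.2 Smooth bumps

Ellipsoids are open, and $tE$ denotes dilation about the center. Let $E^0$ be the translate of $E$ centered at the origin. A smooth function $g$ is *$\Lambda$-smooth for $E$* if
$$|\partial_{w_1}\cdots\partial_{w_j}g|\le\Lambda^j\quad\text{everywhere, for all }0\le j\le d+2\text{ and }w_1,\dots,w_j\in E^0.$$
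By the product rule, the product of a $\Lambda_1$-smooth and a $\Lambda_2$-smooth function is $(\Lambda_1+\Lambda_2)$-smooth. Smoothness for $E$ implies smoothness for $E_1$ whenever $E_1^0\subset E^0$.

Fix a smooth radial function $\psi$ with values in $[0,1]$ that has compact support in the open unit ball and equals one for $|x|\le1/2$. Let $\psi_E$ be its affine transplant to $E$. Both $\psi_E$ and $1-\psi_E$ are $C$-smooth for $E$.

**Lemma 3.** *Let $\nu$ be $\varepsilon$-admissible.*

*(i) If $g$ is supported in $E$ and is $\Lambda$-smooth for $E$ with $\Lambda\ge1$, then $|\int g\,d\nu|\le C\Lambda^{d+2}\varepsilon$.*

*(ii) Every bounded convex Borel set $A$ satisfies $|\nu|(A)\le C(\varepsilon+\operatorname{vol}A)$.*

*(iii) $|\nu|(\mathbb R^d\setminus Q)\le2d\varepsilon$.*

*Proof.* (i) We only use $\|\nu\|_{\rm hs}\le\varepsilon$, which is affinely invariant. We may therefore take $E$ to be the unit ball. Integration by parts gives
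$$|\hat g(\xi)|+|\nabla\hat g(\xi)|\le C\Lambda^{d+2}(1+|\xi|)^{-d-2}.$$
Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}g_\theta(\theta\cdot x)\,d\theta,\qquad g_\theta(u)=\frac1{2(2\pi)^d}\int_{\mathbb R}|t|^{d-1}\hat g(t\theta)\,e^{itu}\,dt.$$
The function $t|t|^{d-1}\hat g(t\theta)$ and its derivative in $t$ have $L^2$ norm at most $C\Lambda^{d+2}$. By Cauchy–Schwarz and Plancherel,
$$\|g_\theta'\|_1\le C\big\|(1+u^2)^{1/2}g_\theta'\big\|_2\le C\Lambda^{d+2}.$$
Since $g_\theta$ vanishes at infinity, $g_\theta(\theta\cdot x)=\int g'_\theta(u)\mathbb 1\{\theta\cdot x\ge u\}\,du$. Integrating against $\nu$ proves the claim.

(ii) We have $|\nu|\le\nu+2B\operatorname{vol}$. For an ellipsoid $E$, part (i) thus gives
$$|\nu|(E)\le\int\psi_{2E}\,d(\nu+2B\operatorname{vol})\le C(\varepsilon+\operatorname{vol}E).$$
By John's theorem, $A$ lies in an ellipsoid of volume at most $C\operatorname{vol}A+\varepsilon$.

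(iii) The complement of $Q$ is a union of $2d$ halfspaces, and $\nu\ge0$ on it. ∎

### B.3 Covering the decision boundary

Fix a nondegenerate $f\in\mathcal F$. Put $r=r(f)$, $\gamma=r/(r+2)$ and $Z=Z_f\cup\partial Q$. The set $Z$ is closed.

**Lemma 4.** *For every ellipsoid $E$ and $v\in(0,1]$, the set $Z\cap E$ is covered by at most $Cv^{-\gamma}$ compact convex subsets of $\overline E$, each of volume at most $Cv\operatorname{vol}E$. The constant does not depend on $f$ or $E$.*

*Proof.* The set $\partial Q\cap E$ needs only $2d$ sets of volume zero. To cover $Z_f\cap E$, change coordinates affinely so that $E$ is the unit ball.

For $0\le k\le r$, let $M_k$ be the set of regular points in $E$ near which exactly $k$ principal curvatures are nonzero. Regular points are dense and rank is lower semicontinuous, so $\bigcup_kM_k$ is dense in $Z_f\cap E$. Our covering sets will be closed and finite in number. It therefore suffices to cover each nonempty $M_k$.

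**Step 1: tangent hyperplanes.** Write $\tilde x=(x,1)$. For $x\in M_k$, let $\xi(x)\in\mathbb R^{d+1}$ be a unit vector such that the tangent hyperplane at $x$ is $\{z:\xi(x)\cdot\tilde z=0\}$. Locally, either choice of sign gives a $C^2$ map $\xi$.

This map has rank $k$. Indeed, $\xi$ is the normalization of $(\mathbf n,-\mathbf n\cdot x)$, where $\mathbf n$ is the unit normal, and the derivative of the latter along $M_k$ is $(d\mathbf n,-d\mathbf n\cdot x)$.

Differentiating $\xi(x)\cdot\tilde x=0$ along $M_k$ shows that the image of $d\xi$ is orthogonal to $\tilde x$. Let $P(x)$ be the orthogonal projection onto the $(k+1)$-dimensional space spanned by $\xi(x)$ and this image. Then
$$P(x)\,\tilde x=0.\tag{2}$$

Let $X_k$ be the set of all pairs $(\xi(x),P(x))$, with both signs admitted. By the constant rank theorem, $\xi$ maps a small neighborhood in $M_k$ onto a $k$-dimensional $C^2$ manifold, whose tangent space is the image of $d\xi$. On that neighborhood, $P$ is thus a $C^1$ function of $\xi$. It follows that $X_k$ is a countable union of $k$-dimensional $C^1$ submanifolds whose tangent vectors $(\dot\xi,\dot P)$ satisfy
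$$P\dot\xi=\dot\xi.\tag{3}$$

Equation (3) then holds along every $C^1$ curve in $X_k$. To see this, consider the set of times at which the curve lies in a given one of these submanifolds. This set has only countably many isolated points, and at its other points the velocity is tangent to the submanifold. So (3) holds at all but countably many times, and by continuity at all times.

**Step 2: parametrization.** The set $X_k$ lies in a fixed box and has dimension $k$. It is defined by one first-order formula, whose parameters are those of $f$ and of the affine map. By (T3), it is covered by $C$ charts $u\mapsto(\xi_u,P_u)\in X_k$ on $(0,1)^k$ with bounded first and second derivatives.

Put $t=v^{1/(k+2)}$ and choose a $t$-net in the domain of each chart. The nets have at most $Ct^{-k}\le Cv^{-\gamma}$ points in total.

Let $x\in M_k$. Choose a chart and $u$ with $(\xi_u,P_u)=(\xi(x),P(x))$, and a net point $u_0$ with $|u-u_0|\le t$. By (2), $|P_{u_0}\tilde x|\le Ct$. Taylor expansion at $u$ along the segment to $u_0$ gives $\xi_{u_0}=\xi_u+\dot\xi+O(t^2)$. By (3), the first two terms lie in the range of $P_u$, so they are orthogonal to $\tilde x$. Hence $x$ belongs to the compact convex set
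$$A_{u_0}=\{z\in\overline E:\ |P_{u_0}\tilde z|\le Ct,\ \ |\xi_{u_0}\cdot\tilde z|\le Ct^2\}.$$

**Step 3: volume.** The cone $\{\lambda\tilde z:z\in A_{u_0},\ 0\le\lambda\le1\}$ has $(d+1)$-dimensional volume $\operatorname{vol}(A_{u_0})/(d+1)$. It lies in a box with one side $O(t^2)$, $k$ sides $O(t)$ and the remaining sides $O(1)$. Therefore $\operatorname{vol}A_{u_0}\le Ct^{k+2}=Cv$. ∎

### B.4 Proof

By Lemma 2 and (1), Theorem 2(a) follows from the next statement.

**Proposition 5.** *For sufficiently small $\varepsilon$, every $\varepsilon$-admissible $\nu$ and every nondegenerate $f\in\mathcal F$ satisfy*
$$\Big|\int f\,d\nu\Big|\le\varepsilon^{2/(r(f)+2)}\,e^{C\sqrt{\log(1/\varepsilon)}}.$$

*Proof.* By Lemma 3(iii), we may replace $f$ by $F=f\mathbb 1_Q$, which is locally constant outside $Z$. Set
$$J=\big\lceil\sqrt{\log(1/\varepsilon)}\,\big\rceil,\qquad v=\varepsilon^{1/J}.$$
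Then $1/v\le e^J$, and $v\to0$ as $\varepsilon\to0$.

**Step 1: children of an ellipsoid.** We claim that for a constant $C_0\ge1$, every ellipsoid $E$ has ellipsoids $E_1,\dots,E_l$ with $l\le C_0v^{-\gamma}$ such that
$$Z\cap E\subset\bigcup_i\tfrac12E_i,\qquad vE^0\subset E_i^0\subset E^0,\qquad\operatorname{vol}E_i\le C_0v\operatorname{vol}E.\tag{4}$$

Take $E$ to be the unit ball. Cut the sets from Lemma 4 with a grid whose mesh is a small constant depending on $d$. This multiplies their number by a constant. Replace each nonempty piece by its closed $v$-neighborhood $A$. By Steiner's formula, $\operatorname{vol}A\le Cv$.

Let $E_i$ be the interior of the John ellipsoid of $A$, dilated by $4d$. Then $A\subset\frac12E_i$ and $\operatorname{vol}E_i\le Cv$. The semi-axes of $E_i$ are at least $v$, because $A$ contains a ball of radius $v$. They are at most $2d\operatorname{diam}A$, which is at most one when the mesh and $v$ are small. This proves the claim.

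**Step 2: a recursive decomposition.** We build a tree of ellipsoids of depth $J$, with children given by (4). The root is a fixed ball $E$ with $\overline Q\subset\frac12E$, and it carries the function $g_E=\psi_E$. For a node $E$ with children $E_1,\dots,E_l$, define
$$g_{E_i}=g_E\,\psi_{E_i}\prod_{j<i}(1-\psi_{E_j}),\qquad h_E=g_E\prod_{j\le l}(1-\psi_{E_j}).$$
Each $g_E$ and $h_E$ takes values in $[0,1]$ and has compact support in $E$. Moreover, $g_E=h_E+\sum_ig_{E_i}$. Consequently,
$$F=\sum_{\operatorname{depth}(E)<J}Fh_E+\sum_{\operatorname{depth}(E)=J}Fg_E.\tag{5}$$

Since $vE^0\subset E_j^0$, each factor $\psi_{E_j}$ or $1-\psi_{E_j}$ is $(C/v)$-smooth for $E$. There are at most $C_0/v$ such factors. Hence, if $g_E$ is $\Lambda$-smooth for $E$, then $h_E$ and all $g_{E_i}$ are $(\Lambda+Cv^{-2})$-smooth for $E$. Since $E_i^0\subset E^0$, the function $g_{E_i}$ has the same smoothness for $E_i$. By induction, every $h_E$ is $CJv^{-2}$-smooth for $E$.

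By (4), $h_E$ vanishes near every point of $Z$. Near any point of $\mathbb R^d$, the function $Fh_E$ therefore coincides with either $h_E$ or zero. So it is also $CJv^{-2}$-smooth for $E$.

**Step 3: summation.** For a term in the first sum of (5), Lemma 3(i) gives
$$\Big|\int Fh_E\,d\nu\Big|\le C(Jv^{-2})^{d+2}\varepsilon\le e^{CJ}\varepsilon.$$
A node of depth $J$ has volume at most $C(C_0v)^J=CC_0^J\varepsilon$. For a term in the second sum, Lemma 3(ii) thus gives
$$\Big|\int Fg_E\,d\nu\Big|\le|\nu|(E)\le e^{CJ}\varepsilon.$$
The tree has at most $(J+1)(C_0v^{-\gamma})^J\le e^{CJ}\varepsilon^{-\gamma}$ nodes. Hence $|\int F\,d\nu|\le e^{CJ}\varepsilon^{1-\gamma}$, and $1-\gamma=2/(r+2)$. ∎

## C Proofs of Theorems 2(b), 2(c) and 4

### C.1 Perturbations that halfspaces do not see

Dirichlet's formula $\operatorname{sgn}u=\frac2\pi\int_0^\infty\frac{\sin tu}{t}\,dt$ has uniformly bounded partial integrals. For an integrable $\phi$ with $\int\phi=0$, it therefore implies
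$$\|\phi\|_{\rm hs}\le\sup_{|\theta|=1}\int_0^\infty|\hat\phi(t\theta)|\,\frac{dt}t.\tag{6}$$
Let $b(t)=\min(|t|,1/|t|)$. Then $\int_0^\infty b(ut)\,dt/t\le2$ and $\sum_{j\in\mathbb Z}b(4^ju)\le C$ for all $u$.

**Lemma 6.** *Let $f$ be tame and nondegenerate with $r=r(f)\ge1$. There are a unit vector $e$ and functions $\phi_s$, $0<s\le s_0$, supported in $Q$, such that*
$$\int\phi_s=0,\qquad\int\phi_sf=s,\qquad|\phi_s|\le C,\qquad\int|\phi_s|\le Cs,$$
$$|\hat\phi_s(\xi)|\le Cs^{1+r/2}\,b(s\,e\cdot\xi),\qquad\|\phi_s\|_{\rm hs}\le Cs^{1+r/2}.$$
*The supports of $\phi_s$ and $\phi_{s'}$ are disjoint when $s\ge2s'$.*

*Proof.* The regular points of rank $r$ form an open subset of $Z_f$, so by Appendix A they include an analytic point. Near it, choose orthonormal coordinates $(u,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $f=\mathbb 1\{z>g(u)\}$ almost everywhere. Here $g$ is smooth with Hessian of rank $r$. Let $e$ be the direction of $z$, and let $\chi\ge0$ be smooth with small support and integral one.

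Choose a smooth $\omega$ with compact support in $\{1/2<|t|<1\}$ such that
$$\int_0^\infty\omega=1,\qquad\int t^j\omega(t)\,dt=0\quad(0\le j<d).$$
This is possible because $\mathbb 1\{t>0\},1,t,\dots,t^{d-1}$ are linearly independent on that set. Define
$$\phi_s(u,z)=\chi(u)\,\omega\Big(\frac{z-g(u)}s\Big).$$
The first four properties and the claim about supports are immediate.

Integrating over $z$ and applying (T4) gives $|\hat\phi_s(\xi)|\le Cs\,|\hat\omega(s\xi_d)|\,|\xi_d|^{-r/2}$, and $\hat\phi_s(\xi)=0$ if $\xi_d=0$. The function $\hat\omega$ decays rapidly and vanishes at zero to order $d\ge1+r/2$. Hence $|\hat\omega(t)||t|^{-r/2}\le Cb(t)$, which proves the Fourier bound. The bound on $\|\phi_s\|_{\rm hs}$ follows from (6). ∎

### C.2 Passing the filter

Let $N=2K-1$, so that $m=K$, and let sources $1,\dots,K$ be clean. Obtain $p_2$ from $p$ by increasing the probability of $a=0$ by $\eta$ and keeping the conditional distributions. Set $p_i=p$ for the other clean sources.

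The adversary applies a random map independently to each example of $S_1$. It submits the result $S'$ as each of its $K-1$ sources. Let $p'$ be the law of a mapped example, and let $\sigma$ be the probability that an example is changed. All our maps satisfy $p'(a=0)=p(a=0)$.

**Lemma 7.** *Fix $f$. There are constants $c_1,c,C$, independent of the map, such that for $\varepsilon\le c$ the following statements hold together with probability at least $0.9$.*

*(i) $W=(S'-S_1)-(p'-p)$ satisfies $\max_{y,a}\|W^{ya}\|_{\rm hs}\le C\sqrt{\sigma/n}$.*

*(ii) $\Delta_f(S',p')\le C\varepsilon$, and $\Delta_f(S_i,p)\le C\varepsilon$ for all clean $i$.*

*(iii) If $D(S',S_1)\le c_1\varepsilon$, then $\operatorname{err}_f\big(p+\kappa(p'-p),\,S\big)\le C\varepsilon$ for some $\kappa\in[1/3,1]$.*

*This also holds for the two modified filters of Theorem 4.*

*Proof.* Only changed examples contribute to $S'-S_1$, and their number $T$ has mean $\sigma n$. Symmetrization and (T1), applied conditionally on the data, give
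$$\mathbb E\|W^{ya}\|_{\rm hs}\le C\,\mathbb E\sqrt T/n\le C\sqrt{\sigma/n}.$$
By Markov's inequality, (i) holds with probability at least $0.97$. By Chebyshev's inequality, so does (ii). Under (ii), each group makes up at least a $1/B$ fraction of every source.

The quantity $n\operatorname{disb}(S_1,S_2)$ is the absolute difference of two independent binomial variables. Their point probabilities are $O(n^{-1/2})$, and their means differ by $\eta n$. With probability at least $0.97$, the disbalance is therefore at least $c\,n^{-1/2}$ and also at least $\eta-Cn^{-1/2}$. Combining the two bounds gives $D(S_1,S_2)\ge c_1\varepsilon$.

Assume these three events, and suppose that $t=D(S',S_1)\le c_1\varepsilon$. Each corrupted source has $K-1$ scores equal to zero and a further score equal to $t$. Their common $q$-value $q'$ is thus at most $t$.

Source 1 has $K$ scores that are at least $t$, namely those to $S_2$ and to the corrupted sources. At most $N-K=K-1$ of its scores are smaller, so $q_1\ge t\ge q'$.

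Thus at least $K$ sources have a $q$-value of at least $q'$, and at most $K-1$ have a smaller one. All corrupted sources are therefore accepted. They make up a fraction $\kappa\ge(K-1)/N\ge1/3$ of $S$, and (iii) follows from (ii) and (1). ∎

### C.3 Proof of Theorem 2(b) and 2(c)

**Step 1: from a perturbation to an attack.** Suppose that $\phi$ is supported in $Q$ and satisfies
$$\int\phi=0,\qquad|\phi|\le C,\qquad\|\phi\|_{\rm hs}\le C\varepsilon.\tag{7}$$
Let $\lambda>0$ be a small constant, and write $p^{ya}(x)$ for the densities. The adversary uses the following map.

- Where $\phi(x)>0$, it changes $(y,a)=(1,1)$ to $(0,0)$ with probability $\lambda\phi(x)/p^{11}(x)$.
- Where $\phi(x)<0$, it changes $(0,0)$ to $(1,1)$ with probability $\lambda|\phi(x)|/p^{00}(x)$.

Then $p'^{00}=p^{00}+\lambda\phi$ and $p'^{11}=p^{11}-\lambda\phi$, the other two parts are unchanged, and $\sigma\le C\lambda$.

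By Lemma 7(i), $\rho(S',S_1)\le C(\lambda+\sqrt\lambda)\varepsilon$. For sufficiently small $\lambda$, Lemma 1 gives $D(S',S_1)\le c_1\varepsilon$. By Lemma 7(iii),
$$\mathcal R_S(f)-\mathcal R_p(f)=2\kappa\lambda\int\phi f+O(\varepsilon),$$
$$\Gamma_S(f)-\Gamma_p(f)=\kappa\lambda\Big(\frac1{p(a=0)}+\frac1{p(a=1)}\Big)\int\phi f+O(\varepsilon).$$
Replacing $\phi$ by $-\phi$ reverses both signs.

**Step 2: part (b).** Take $\phi=\phi_s$ with $s=\varepsilon^{2/(r+2)}$. Lemma 6 gives (7) and $\int\phi f=s$. Since $r\ge1$, this dominates the $O(\varepsilon)$ terms.

**Step 3: part (c).** Let $f(x)=f_0(x_1,x_2)f_0(x_3,x_4)$, where $f_0$ is the indicator of a closed disc in $(0,1)^2$. Near a regular point, the boundary is the product of a circular arc and a planar region, so $r(f)=1$.

Let $\phi_s$ be given by Lemma 6 for $f_0$. Fix $j_0$ with $2^{-j_0}\le s_0$, let $L=\lceil\frac23\log_2(1/\varepsilon)\rceil$, and set
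$$\phi(x)=\sum_{j=j_0}^{L-j_0}\phi_{2^{-j}}(x_1,x_2)\,\phi_{2^{j-L}}(x_3,x_4).$$
The summands have disjoint supports and integral zero, so $|\phi|\le C$ and $\int\phi=0$.

For a unit vector $\theta\in\mathbb R^4$, put $u=e\cdot(\theta_1,\theta_2)$ and $u'=e\cdot(\theta_3,\theta_4)$. We apply the Fourier bound of Lemma 6 and substitute $t\mapsto2^jt$ in the $j$-th term. This gives
$$\int_0^\infty|\hat\phi(t\theta)|\frac{dt}t\le C2^{-3L/2}\int_0^\infty b(tu)\sum_jb(4^j2^{-L}tu')\,\frac{dt}t\le C\varepsilon.$$
By (6), condition (7) holds. Finally,
$$\int\phi f=(L-2j_0+1)2^{-L}\ge c\,\varepsilon^{2/3}\log(1/\varepsilon).\qquad∎$$

### C.4 Proof of Theorem 4

Take $s=n^{-2}$ and $\varphi=\phi_s/\int|\phi_s|$. By Lemma 6, $\int\varphi=0$, $\int\varphi f\ge c$ and $\|\varphi\|_{\rm hs}\le C/n$.

With a small constant probability $\sigma$, the adversary redraws $x$ from the density $|\varphi|$ and sets $y=\mathbb 1\{\varphi(x)>0\}$. It never changes $a$. In each group, $p^{1a}-p^{0a}=0$ and $p'^{1a}-p'^{0a}=\sigma\varphi/2$. Hence
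$$\sup_{h\in\mathcal L}|\mathcal R_{p'}(h)-\mathcal R_p(h)|\le C/n,\qquad\mathcal R_p(f)-\mathcal R_{p'}(f)=\sigma\int\varphi f\ge c\sigma.$$
By Lemma 7(i), $\operatorname{disc}(S',S_1)\le C/n+C\sqrt{\sigma/n}$. Also $\operatorname{disb}(S',S_1)=0$.

For the second modification, we must also bound the disparity over linear $h$ that ignore $a$. Under both $p$ and $p'$, the attribute is a fair coin independent of $x$. So $u=(p'-p)(h=1,\,a=z)$ is the same for both groups $z$, and $|u|\le\sigma$. By Lemma 7(i), uniformly in $h$,
$$\Gamma_{S'}(h)-\Gamma_{S_1}(h)=\frac{u+O(\sqrt{\sigma/n})}{S_1(a=0)}-\frac{u+O(\sqrt{\sigma/n})}{S_1(a=1)}.$$
Both denominators are $\frac12+O(n^{-1/2})$ by Lemma 7(ii). The difference is therefore $O(\sqrt{\sigma/n})$.

For small $\sigma$ and large $n$, either modified score is thus at most $c_1n^{-1/2}$. Lemma 7(iii) gives $\mathcal R_p(f)-\mathcal R_S(f)\ge c\sigma/3-Cn^{-1/2}$. ∎

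## D Proof of Theorem 3

By Lemma 2, Lemma 3(iii) and (1), it suffices to show $|\nu(A)|\le C\varepsilon^{2/(d+1)}$ for every $\varepsilon$-admissible $\nu$ and every convex Borel set $A\subset Q$. By Lemma 3(ii), we may assume that $\operatorname{vol}A\ge C_1\varepsilon$ for a large constant $C_1$.

A *cap* is the intersection of $\overline A$ with a closed halfspace. For $x\in\overline A$, let $V(x)$ be the least volume of a cap containing $x$. Define
$$A_t=\{x\in\overline A:V(x)\le t\},\qquad M(x)=(\overline A-x)\cap(x-\overline A).$$
Each $A_t$ contains the boundary of $A$. Since $C_1\varepsilon\le\operatorname{vol}A\le1$, the following facts hold with constants that depend only on $d$ (Bárány and Larman, 1988; see also Bárány, 2007).

- **(F1)** $\operatorname{vol}A_t\le Ct^{2/(d+1)}$ for all $t>0$.
- **(F2)** $A_\varepsilon$ is covered by at most $C\operatorname{vol}(A_\varepsilon)/\varepsilon$ caps, each of volume at most $C\varepsilon$.
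- **(F3)** $\operatorname{vol}M(x)\ge cV(x)$.

Facts (F1) and (F2), together with Lemma 3(ii), give $|\nu|(A_\varepsilon)\le C\varepsilon^{2/(d+1)}$.

**Step 1: comparing neighborhoods.** If $z\in x+tM(x)$ with $0<t<1$, then
$$(1-t)M(x)\subset M(z)\subset(1+t)M(x).\tag{8}$$
The first inclusion follows from $z+(1-t)M(x)\subset x+M(x)\subset\overline A$. For the second, let $w\in M(z)$. The points $z\pm w$ and $x-(z-x)/t$ lie in $\overline A$. Their convex combinations with weights $\frac1{1+t}$ and $\frac t{1+t}$ are $x\pm\frac w{1+t}$.

**Step 2: a partition of unity.** Let $\alpha=1/(12\sqrt d)$. Choose a maximal family of points $x_j\in\overline A\setminus A_\varepsilon$ for which the sets $x_j+\alpha M(x_j)$ are disjoint. It is finite by (F3). By maximality and (8), the sets $x_j+3\alpha M(x_j)$ cover $\overline A\setminus A_\varepsilon$.

Let $E_j$ be the interior of the John ellipsoid of $x_j+\frac12M(x_j)$. Then $E_j\subset A$. By John's theorem for symmetric bodies, $\psi_{E_j}=1$ on $x_j+3\alpha M(x_j)$.

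If $E_i$ meets $E_j$, then (8) gives $\frac13M(x_j)\subset M(x_i)\subset3M(x_j)$. Comparing the volumes of the disjoint sets $x_i+\alpha M(x_i)$ shows that each $E_j$ meets at most $C$ others. It follows that
$$g_j=\psi_{E_j}\prod_{i<j}(1-\psi_{E_i})$$
is $C$-smooth for $E_j$. By Lemma 3(i), $|\int g_j\,d\nu|\le C\varepsilon$. Moreover, $|\mathbb 1_A-\sum_jg_j|\le\mathbb 1_{A_\varepsilon}$.

**Step 3: counting.** Suppose that $t<V(x_j)\le2t$. A smallest cap containing $x_j$ lies in $A_{2t}$. By symmetry, it contains at least half of $x_j+\alpha M(x_j)$, and this half has volume at least $ct$ by (F3). By (F1), there are at most $Ct^{2/(d+1)-1}$ such indices $j$.

Since $d\ge2$, summing over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives at most $C\varepsilon^{2/(d+1)-1}$ indices in total. Therefore
$$|\nu(A)|\le\sum_j\Big|\int g_j\,d\nu\Big|+|\nu|(A_\varepsilon)\le C\varepsilon^{2/(d+1)}.\qquad∎$$
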